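# Teaching by Relabeling: A Square-Root Critical Mass for User-Side Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for user-side fairness assume that the firm learns a nearly Bayes-optimal classifier. This leaves out a basic cause of unfairness: the rule that would serve the minority is too hard to find, so the firm settles for a shortcut that works on the majority. We show that a minority can remove this obstacle by relabeling alone. We give a one-shot strategy that makes a generic boosting algorithm with feature reuse as accurate as any Boolean formula the collective chooses. The data distribution is arbitrary, apart from an overlap condition and the presence of irrelevant features. With noisy labels, $\tilde O(\sqrt n)$ of the $n$ users suffice.

Under a standard cryptographic assumption, we then exhibit populations on which every polynomial-time firm-side method has error plus equalized-odds violation at least $1/2-o(1)$. On these populations, $n^{1/2+\xi}$ minority members obtain the Bayes error and a vanishing violation, for any small $\xi>0$. No decentralized collective of $o(\sqrt n)$ members can do so.

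## 1 Introduction

When a firm trains on data supplied by its users, the users can influence its model through *algorithmic collective action* [2]. Ben-Dov, Samadi, Sanyal and Ţifrea [1] proposed using this influence for fairness. In their setting, members of a minority change their own labels, while the firm's training procedure stays fixed. They motivate their strategy with a bound for nearly Bayes-optimal classifiers and test it on boosted trees. They also identify cases in which firm-side methods can eliminate unfairness and the minority cannot.

Two questions remain. What can a minority guarantee against a firm that runs an efficient algorithm? And is user-side action only ever a substitute for what a willing firm could do itself?

Consider a screening model like the one discussed in [1]. A degree predicts skill for the majority but says little about minority applicants, whose skill follows from a complicated pattern of experience. The Bayes classifier knows this pattern and is already fair. An efficient learner finds only the degree. Correcting labels does not help, because the labels are already correct. Yet the minority may know the pattern, and its labels give it a way to convey that knowledge.

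### 1.1 Our contributions

**A guarantee without Bayes optimality.** In the *teaching strategy* of Section 3, each member reports one intermediate step of a chosen rule, masked by a few of their irrelevant features. Theorem 4.1 shows that a boosting algorithm then rebuilds the rule step by step, simply by reducing its training loss. The collective needs no majority data and no feedback from the firm. As a consequence, minority strategies that work against the Bayes classifier can be made to work against this learner.

**A separation from all efficient firm-side methods.** Theorem 4.3 gives populations on which no polynomial-time firm is both fair and better than a coin flip, even with access to group labels. A vanishing fraction of the minority makes the classifier both fair and Bayes-optimal.

**A square-root critical mass.** On those populations, the critical number of independently acting members has exponent exactly $1/2$ in $n$. The lower bound holds against every efficient firm.

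## 2 Collective Action Against an Efficient Firm

### 2.1 Group fairness for classification

A user has features $(X,Z)$ with $X\in\{\pm1\}^d$, a group $A\in\{0,1\}$, and a label $Y\in\{\pm1\}$. The minority is $A=1$, and its share is $\beta>0$. We write $\mathrm{Error}(h)=\mathbb P[h\ne Y]$ and
$$\mathrm{EqOd}(h)=\tfrac12\sum_{y=\pm1}\big|\mathbb P[h=1\mid A=1,Y=y]-\mathbb P[h=1\mid A=0,Y=y]\big|.$$

The collective has a target rule $f(x)$, given as a **formula of size $s$**. This is a list of gates $g_1,\dots,g_s=f$. Each gate is a $\pm1$-valued function of two arguments, each argument is a coordinate of $x$ or an earlier gate, and each gate is used as an argument at most once. Polynomial-size formulas express decision trees, DNFs, majority votes of these, and constant-depth threshold circuits.

### 2.2 Algorithmic collective action

Let $I\le A$ indicate membership in the collective, with $\mathbb P[I=1\mid X,A=1]=\alpha$. Members report a label $Y'$ of their choice, and all other users report $Y'=Y$. The firm receives $n$ independent copies of $(X,Z,Y')$, so the expected size of the collective is $\alpha\beta n$.

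In the *erasure strategy* of [1, 2], a member reports the most likely label of their majority-group counterfactual $x_{A\leftarrow0}$.

**Assumption 2.1.** Let $K\ge6$ be the depth of the firm's trees.

1. *Irrelevant features.* $Z$ consists of $Ks+1$ uniform bits in $\{\pm1\}$, independent of each other and of $(X,A,Y,I)$.
2. *Overlap.* The group $G$ on which we measure accuracy is either the whole population or, if $A$ is a coordinate of $X$, the minority. For some $\Lambda\ge1$ and all $x$, $\mathbb P[X=x\mid G]\le\Lambda\,\mathbb P[X=x\mid A=1]$.

When $G$ is the minority, overlap holds automatically with $\Lambda=1$. We let $\rho\ge0$ be a lower bound on $\mathbb P[Y=y\mid X,A=1,I=0]$ for both labels $y$. The value $\rho=0$ is allowed. Nothing else is assumed about $(X,A,Y)$.

### 2.3 The firm's learner

The firm runs **stacked boosting**. This is gradient boosting [12] on the logistic loss $\log(1+e^{-2yF})$ in which earlier outputs become features, as in cascade-correlation [13]. Its parameters are the depth $K$, a leaf penalty $\lambda$, and a step size $0<\nu\le\lambda$.

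Start from $F_0=0$. After a history $S=(t_1,\dots,t_m)$ of trees, the available *tests* are the raw coordinates, the outputs of $t_1,\dots,t_m$, and the thresholds $F_k\ge\nu l$ for integers $|l|\le k\le m$. A tree is *admissible* if it has depth at most $K$, has leaves in $\{\pm1\}$, uses these tests, and repeats no test on a path. Write $|t|$ for its number of leaves, and define
$$\mathrm{edge}_S(t)=\frac1n\sum_{i=1}^n r_i\,t(X_i,Z_i),\qquad r_i=Y_i'-\tanh F_m(X_i,Z_i).$$

The learner finds the admissible tree maximizing $\mathrm{edge}_S(t)-\lambda|t|$, breaking ties by a fixed order on tree descriptions. If the maximum is positive, it sets $F_{m+1}=F_m+\nu t$. Otherwise it outputs $h=\operatorname{sign}F_m$, with $\operatorname{sign}0=1$.

For constant $K$, the running time is polynomial in $n$, the number of features, and $1/(\nu\lambda)$. The algorithm does not know which features are irrelevant, and it contains no step that looks for a collective.

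## 3 Minority Collective Action by Teaching

Split $Z$ into one bit $Z_0$ and $s$ blocks of $K$ bits. Let $\chi_j$ be the product of the bits in block $j$. For a target accuracy $\varepsilon$, set
$$a=\frac{\varepsilon}{32\Lambda s},\qquad a_j=a\,(2-j/s).$$

**Definition 3.1 (Teaching strategy).** Each member independently draws $j\in\{1,\dots,s\}$ uniformly and reports a random label with mean
$$\tfrac14\,\chi_j(z)\,\big(a_j+z_0\,g_j(x)\big).$$

We call the weak term $a_j\chi_j$ the *cue* for gate $j$, and the strong term $\chi_jz_0g_j$ its *lesson*.

The difficulty is that almost all labels come from other users, and they drive the learner along a path the collective cannot predict. A lesson seen too early could be absorbed without its gate being learned. The mask prevents this, because a lesson involves $K+1$ irrelevant bits and a tree can read only $K$.

A cue involves only $K$ bits, so it is visible. Being weak, it is selected only when every competing pattern is weak too. Once selected, $\chi_j$ becomes a single feature, and the lesson becomes the strongest visible signal. The very next tree therefore approximates gate $j$, up to the mask. Since $a_1>\dots>a_s$, the gates arrive in order.

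## 4 Theoretical Results

**Theorem 4.1 (Informal; see Theorem A.1).** *Fix $K,\Lambda,\beta$ and $\rho>0$. Suppose the firm uses $\nu=\lambda\ge\mathrm{poly}(s/\varepsilon)\sqrt{\log(nd)/n}$, and a fraction $\alpha\ge\mathrm{poly}(s/\varepsilon)\,\lambda$ of the minority plays the teaching strategy. Then, with high probability,*
$$\mathbb P[h\ne Y\mid G]\le\mathbb P[f\ne Y\mid G]+\varepsilon+2\alpha.$$

At the smallest permitted penalty, the collective has $\mathrm{poly}(s/\varepsilon)\sqrt{n\log(nd)}$ members. With noiseless labels, the formal statement gives $\tilde O(n^{2/3})$ members.

**From the Bayes classifier to an efficient firm.** The label $Y$ in Theorem 4.1 need not be the true label. It can be the result of another minority strategy, to which teaching is added. Let $\mathbb P_0$ denote the distribution with the true labels, under which we measure EqOd.

**Corollary 4.2.** *Suppose the conclusion of Theorem 4.1 holds.*

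1. *Let $G$ be the whole population, and suppose $f(x)\,\mathbb E[Y\mid X=x]\ge\gamma>0$ for all $x$. Let $\pi=\min_{b,y}\mathbb P_0[A=b,Y=y]$. Then*
$$\mathbb P[h\ne f]\le\frac{\varepsilon+2\alpha}{\gamma},\qquad \mathrm{EqOd}(h)\le\mathrm{EqOd}(f)+\frac{\varepsilon+2\alpha}{2\gamma\pi}.$$
2. *Let $G$ be the minority and $f(x)=\arg\max_y\mathbb P_0(y\mid x_{A\leftarrow0})$. Suppose a random fraction $\alpha_0$ of the minority plays the erasure strategy, and the teachers are drawn at random from among them. Then*
$$\mathbb P[h=f\mid A=1]\ge1-\frac{2(1-\alpha_0)}{\alpha_0}\,\tau-\frac{\varepsilon+2\alpha}{\alpha_0},$$
*where $\tau=\mathbb E\big[\,|\mathbb P_0(1\mid X)-\mathbb P_0(1\mid X_{A\leftarrow0})|\;\big|\;A=1\big]$.*

By Part 1, any formula that a minority can obtain with a margin from the Bayes classifier can also be obtained from stacked boosting. Part 2 bounds the probability that a minority member receives their counterfactual label. It has the form of the erasure bound in [1, 2], without assuming that the firm is nearly Bayes-optimal.

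**User-side versus firm-side methods.** Call a strategy *decentralized* if minority users are recruited independently with probability $\alpha$, and each report depends only on the member's own record, on the population distribution, and on shared or private randomness. Teaching and erasure are both decentralized.

**Theorem 4.3 (Informal; see Theorem A.5).** *Assume that some pseudorandom function family has polynomial-size formulas. Then there are populations whose Bayes classifier has $\mathrm{EqOd}=0$ and on which the following hold.*

1. *Every polynomial-time firm has $\mathrm{Error}+\mathrm{EqOd}\ge\frac12-o(1)$. This holds even if it sees $A$ and the entire minority plays the erasure strategy.*
2. *The same bound holds under every decentralized strategy with $o(\sqrt n)$ members.*
3. *With $n^{1/2+\xi}$ teachers, stacked boosting attains the Bayes error up to $o(1)$, with $\mathrm{EqOd}=o(1)$.*

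A constant classifier already has $\mathrm{Error}+\mathrm{EqOd}=\frac12+o(1)$ on these populations. Efficient pre-, in- and post-processing therefore gain nothing on this measure.

## 5 Limitations of Minority Collective Action

**What the collective must know.** The collective needs a formula for its rule, the depth $K$, a bound on $\Lambda$, and enough irrelevant features. Its advantage over the firm comes from knowing the rule. Our results show that a few labels convey this knowledge to a firm that makes no effort to receive it. The polynomial factors are large, and we make no claim about practical sample sizes. The proof also does not cover general circuits, where reusing gates can compound errors exponentially.

**Fair rules that cost accuracy.** Teaching removes the computational obstacle. If the fair rule is less accurate than the Bayes rule, Corollary 4.2 still requires enough ordinary relabeling to pay for the difference. The limitations found in [1] therefore remain, and neither side dominates the other.

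**Learners without feature reuse.** Stacked boosting fits its small trees exactly and reuses their outputs. The boosted trees in [1] do neither. For ordinary greedy boosting we prove a square-root bound only for sparse rules.

**Proposition 5.1 (Informal; see Proposition A.6).** *Suppose the Bayes rule has a margin and depends on $k$ features, every setting of which occurs in the minority. Suppose the $d$ other features are independent of these, of the group, and of the label. For fixed $k$, a minority collective of $O(\sqrt{n\log d})$ members can make greedy least-squares boosting output the Bayes rule exactly.*

This includes sparse parities, which greedy trees need exponentially many honest samples to learn under the uniform distribution [17].

## 6 Related Work

Hardt et al. [2] analyze nearly Bayes-optimal classifiers, as well as convex and gradient-based learners whose gradients the collective can steer. Finite-sample guarantees for nearly optimal classifiers appear in [3, 4]. Ben-Dov et al. [5] show that the learning algorithm, including its simplicity bias, affects a collective's success. The minority-only, label-only problem is due to [1]. Firm-side relabeling methods [6, 7] modify both groups, and Theorem 4.3 applies to them.

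The idea of teaching a circuit one gate at a time is due to Rivest and Sloan [8], whose learner receives a separate labeled lesson for each gate. Daniely [9] shows that residual networks can exploit a hierarchy of auxiliary labels supplied with every example. Medvedev et al. [10] make all circuits learnable by choosing the training distribution of the inputs, using a specially constructed network that decodes the circuit. These works handle general circuits, but their teachers control the training data. Our teachers control one label on a vanishing fraction of the examples, and the learner is also fitting arbitrary data from everyone else.

Several ingredients have earlier sources. The use of a low-order term to expose a higher-order one is the staircase principle of Abbe et al. [11]. Comparing against the negated current prediction is a device from agnostic boosting [14]. Cryptographic hardness of learning formulas goes back to Kearns and Valiant [19]. Proposition 5.1 adapts the genericity arguments of [16, 17], with the collective supplying the perturbation.

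## 7 Conclusion

A minority's labels can affect both which classifier is optimal and which classifiers the firm is able to find. The second effect needs only about $\sqrt n$ participants, and it can produce fairness and accuracy that no efficient firm could reach alone. It remains open whether every formula can be taught in this way to a neural network trained by gradient descent, and whether the irrelevant features can be dispensed with.

## Appendix A: Theoretical Results and Proofs

### A.1 Success of the teaching strategy

**Theorem A.1 (Formal version of Theorem 4.1).** *There is an absolute constant $c_0$ with the following property. Let Assumption 2.1 hold, let $f$ be a formula of size $s$, and let $\varepsilon,\delta\in(0,\frac12]$. Suppose that*
$$n\ge\frac{c_0\Lambda^2s^4}{\varepsilon^2\beta(\rho+\alpha)}\cdot\frac{2^K\log(nd/\delta)}{\nu\lambda},\qquad \alpha\beta\ge\frac{512\cdot2^K\Lambda s^3}{\varepsilon}\,\lambda. \tag{1}$$
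*Under the teaching strategy, with probability at least $1-\delta$, stacked boosting outputs $h$ with*
$$\mathbb P[h\ne Y\mid G]\le\mathbb P[f\ne Y\mid G]+\varepsilon+2\alpha.$$

Let $Q$ be the law of $(X,Z)$ given $A=1$, and put
$$q(x)=\mathbb P[I=1\mid X=x],\quad \psi_l=\frac{a_l+z_0g_l(x)}{4s},\quad \Delta=\frac{\alpha\beta}{4s},\quad \Gamma=\frac{2^K\log(nd/\delta)}{\nu\lambda}.$$
Then $|\psi_l|\le1/(2s)$, and $\mathbb E[q(X)\phi(X,Z)]=\alpha\beta\,\mathbb E_Q\phi$ for every $\phi$. The second condition in (1) reads
$$2^K\lambda\le\frac{\Delta a}{4s}. \tag{2}$$

**Counting histories.** The loss is nonnegative, starts at $\log2$, and has second derivative at most $1$ in $F$. Each round lowers it by at least $\nu\lambda-\nu^2/2\ge\nu\lambda/2$. So the learner stops after fewer than $T=\lfloor2/(\nu\lambda)\rfloor$ rounds.

Condition (1) gives $T,Ks\le n$. Each round therefore offers $\mathrm{poly}(n,d)$ tests and $\exp(O(2^K\log(nd)))$ trees. Call any sequence of successively admissible trees a *history*. There are $\exp(O(\Gamma))$ histories of length at most $T+1$.

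**Conditioning on the blocks already used.** Fix $j\le s$. Call blocks $j,\dots,s$ *fresh*, write $\zeta$ for their bits, and write $V$ for all other features. A *$j$-history* is a history of length less than $T$ that tests no fresh bit. Its scores and tree outputs are functions of $V$. Below, $\mathbb E_\zeta$ averages over uniform $\zeta$.

Let $p(V)=\mathbb E[Y'\mid V]$. Definition 3.1 gives
$$\mathbb E[Y'\mid V,\zeta]=p(V)+q(X)\sum_{l\ge j}\chi_l\psi_l.$$
By Bayes' rule, the density of $\zeta$ given $(V,Y')$, relative to the uniform law, is
$$1+Y'\omega\sum_{l\ge j}\chi_l\psi_l,\qquad \omega=\frac{q(X)}{1+Y'p(V)}. \tag{3}$$
A member reports each label with probability at least $1/4$. Since $\rho\le1/2$, for each label $y$,
$$1+yp(V)\ge2\,\mathbb P[A=1\mid X]\Big((1-\alpha)\rho+\frac\alpha4\Big)\ge\mathbb P[A=1\mid X]\,\frac{\rho+\alpha}4.$$

For a fixed $j$-history $S$ with final score $F$, let $r=Y'-\tanh F$ and $u=rY'\omega=(1-Y'\tanh F)\,\omega$. The last display, and summing over the two values of $Y'$, give
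$$0\le u\le\frac{8\alpha}{\rho+\alpha},\qquad \mathbb E[u\mid V]=q(X). \tag{4}$$

For a function $t(V,\zeta)$, define
$$N(t)=\frac1n\sum_i r_i\,\mathbb E_\zeta\, t(V_i,\zeta),\qquad B_l(t)=\frac1n\sum_i u_i\,\psi_l(V_i)\,\mathbb E_\zeta[t(V_i,\zeta)\chi_l],$$
and set $\bar e(t)=N(t)+\sum_{l\ge j}B_l(t)$. By (3), $\bar e(t)$ is the conditional expectation of $\mathrm{edge}_S(t)$ given all $(V_i,Y_i')$. Also $N(t)=\mathbb E_\zeta\,\mathrm{edge}_S(t_\zeta)$, where $t_\zeta$ is $t$ with the fresh bits fixed to $\zeta$.

Let $S^+$ be $S$ followed by a tree computing $\chi_j$. A *candidate* is a tree admissible after $S^+$. Every tree admissible after $S$ is a candidate.

**Lemma A.2.** *With probability at least $1-\delta$, the following hold simultaneously.*

*(a) For all $j\le l\le s$, every $j$-history and every candidate $t$,*
$$\big|B_l(t)-\Delta\,\mathbb E_Q[t\chi_l(a_l+z_0g_l)]\big|\le\frac{\Delta a}{4s}.$$

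*(b) For all $j$, every $j$-history $S$ that the learner visits and every candidate $t$, we have $|\mathrm{edge}_S(t)-\bar e(t)|\le\lambda/8$.*

*(c) For every tree $t$ admissible after a history of length at most $T$, the empirical frequency of $G\cap\{t\ne Y'\}$ is within $\varepsilon\,\mathbb P[G]/8$ of its probability.*

*Proof.* (a) Fix the history and $t$. By (4), $B_l(t)$ averages independent variables with the stated mean. They are bounded in absolute value by $b=4\alpha/(s(\rho+\alpha))$ and have second moment at most $b\alpha\beta/(2s)$. Bernstein's inequality bounds the failure probability by
$$2\exp\big(-\Omega(n\beta(\rho+\alpha)a^2/s^2)\big)\le2\exp(-\Omega(c_0\Gamma)).$$
A union bound over the $\exp(O(\Gamma))$ choices gives (a), except with probability $\delta/3$.

(b) A union bound over all histories would be too costly at precision $\lambda$. Consider instead the *censored* learner, which may not test blocks $j,\dots,s$. Its entire run is determined by $(V_i,Y_i')_{i\le n}$. As long as the actual learner has tested no fresh bit, the two runs agree. Indeed, a maximizer that belongs to a subfamily is also the maximizer of that subfamily under the same tie-breaking order.

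Condition on $(V_i,Y_i')_{i\le n}$. The censored run and its candidates are now fixed, and the $\zeta_i$ are independent. Since $|r_it|\le2$, Hoeffding's inequality bounds each failure probability by $2\exp(-n\lambda^2/512)$. Over all $j$, there are only $sT\exp(O(2^K\log(nd)))$ pairs of a visited history and a candidate. By (1), $n\lambda^2\ge n\nu\lambda=\Omega(c_02^K\log(nd/\delta))$, so (b) fails with probability at most $\delta/3$.

(c) For one tree, Bernstein's inequality gives failure probability $2\exp(-\Omega(n\varepsilon^2\mathbb P[G]))$. Since $\mathbb P[G]\ge\beta$, a union bound and (1) make the total at most $\delta/3$. ∎

From now on we work on this event. For a $j$-history and $l\ge j$, let $\theta_l=B_l(\chi_l)$, which equals $\bar e(\chi_l)$. Since $\mathbb E_Q[z_0g_l]=0$, part (a) gives $|\theta_l-\Delta a_l|\le\Delta a/(4s)$. Together with (2), this yields
$$\tfrac34\Delta a\le\theta_l\le2\Delta a,\qquad \theta_l-\theta_{l+1}\ge\frac{\Delta a}{2s}\ge2^{K+1}\lambda\quad(l<s). \tag{5}$$

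**Lemma A.3 (Cues are selected in order).** *Suppose the learner's current history $S$ is a $j$-history. Then it does not stop, and its next tree either tests no fresh bit or is a complete tree on block $j$ computing $\chi_j$. In the latter case, every admissible tree $t'$ that tests no fresh bit has $|\mathrm{edge}_S(t')|\le2\Delta a+\lambda/8$.*

*Proof.* The penalized edge of $\chi_j$ is at least $\theta_j-\lambda/8-2^K\lambda>0$, so the learner continues. Let $M$ be the maximum of $\bar e(t)-\lambda|t|$ over admissible trees. By Lemma A.2(b), the selected tree $t$ satisfies
$$\bar e(t)-\lambda|t|\ge M-\lambda/4. \tag{6}$$

Call a leaf of $t$ *clean* if its path tests no fresh bit, *full* if it tests all $K$ bits of one fresh block, and *mixed* otherwise. Let $n_c,n_f,n_m$ count these leaves. All full leaves belong to the same block $l$, the one tested at the root. A leaf contributes to $\mathbb E_\zeta[t\chi_{l'}]$, for a fresh block $l'$, only if its path tests every bit of that block. Hence, with $\bar r=\frac1n\sum_ir_i$,
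$$\bar e(t)=\sum_{\ell\text{ full}}2^{-K}t(\ell)\big(\bar r+\theta_l\chi_l(\ell)\big)+\mathbb E_\zeta\big[\mathrm{edge}_S(t_\zeta)\,\mathbf 1\{\zeta\text{ reaches no full leaf}\}\big].$$

Full leaves come in sibling pairs with opposite values of $\chi_l$. Each pair contributes at most $2^{1-K}\max\{|\bar r|,\theta_l\}$. Comparison with the constant trees and with $\chi_l$ shows that $\max\{|\bar r|,\theta_l\}\le M+2^K\lambda$. So the sum is at most $n_f2^{-K}M+\lambda n_f$.

For the second term, $\mathrm{edge}_S(t_\zeta)=\bar e(t_\zeta)\le M+\lambda|t_\zeta|$. A mixed leaf survives in $t_\zeta$ with probability at most $1/2$. The term is thus at most $(1-n_f2^{-K})M+\lambda(n_c+n_m/2)$. Adding the two bounds,
$$\bar e(t)-\lambda|t|\le M-\lambda n_m/2.$$
By (6), $n_m=0$.

If $t$ has no full leaf, it therefore tests no fresh bit. Otherwise its root is fresh, so no leaf is clean and $t$ is a complete tree on block $l$. Sibling leaves have opposite labels, since merging equal siblings would raise the penalized edge. Thus $\bar e(t)=\theta_l(1-2^{2-K}v)$, where $v$ counts the pairs on which $t\ne\chi_l$. If $l>j$ or $v\ge1$, then (2) and (5) give $\bar e(t)<\theta_j-\lambda/4$. This contradicts (6), because $t$ and $\chi_j$ both have $2^K$ leaves. So $t$ computes $\chi_j$.

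Finally, no admissible tree has more leaves than $\chi_j$. If $\chi_j$ is selected, then $\mathrm{edge}_S(\pm t')\le\mathrm{edge}_S(\chi_j)\le2\Delta a+\lambda/8$. ∎

**Lemma A.4 (A cue exposes its lesson).** *Suppose the learner selects $\chi_j$ after a $j$-history $S$. Then every tree $t$ admissible in the next round satisfies*
$$\big|\mathrm{edge}_{S^+}(t)-\Delta\,\mathbb E_Q[t\,\chi_jz_0g_j]\big|\le7\Delta a.$$

*Proof.* Fixing $\zeta$ makes the new test $\chi_j$ constant. It turns each threshold on $F+\nu\chi_j$ into a threshold on $F$ or a constant. After pruning, $t_\zeta$ is therefore admissible after $S$ and tests no fresh bit. Lemma A.3 gives $|N(t)|\le2\Delta a+\lambda/8$.

For $l>j$, only paths that test all $K$ bits of block $l$ contribute to $\mathbb E_\zeta[t\chi_l]$. This quantity is thus a constant in $[-1,1]$, and it is nonzero for at most one $l$. By (5), $|\sum_{l>j}B_l(t)|\le2\Delta a$.

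By Lemma A.2(a), $B_j(t)$ is within $\Delta a_j+\Delta a/(4s)\le2\Delta a$ of $\Delta\,\mathbb E_Q[t\chi_jz_0g_j]$.

Passing from $\bar e$ to $\mathrm{edge}_S$ costs $\lambda/8$. Passing to $\mathrm{edge}_{S^+}$ costs $\nu$, since $\tanh$ is 1-Lipschitz. The total is $6\Delta a+\lambda/4+\nu\le7\Delta a$. ∎

**Proof of Theorem A.1.** The empty history is a 1-history. The learner cannot stop at a $j$-history, but it does stop eventually. By Lemma A.3 it must select $\chi_j$, and for $j<s$ the result is a $(j+1)$-history. Hence it first selects $\chi_1,\dots,\chi_s$ in rounds $m_1<\dots<m_s$.

Let $s_j$ be the number of gates in the subformula computing $g_j$. We prove by induction that the learner selects some tree $w_j$ in round $m_j+1$, and that $\hat g_j=w_j\chi_jz_0$ satisfies
$$e_j:=Q[\hat g_j\ne g_j]\le8as_j. \tag{7}$$

Apply the operation of gate $j$ to its two arguments, replacing each gate argument $g_i$ by $\hat g_i$. Multiply the result by $\chi_jz_0$, and call this function $t^*$. It depends on at most six tests: $\chi_j$, $z_0$, and at most two more for each argument. All are available in round $m_j+1$, because $m_i+1\le m_j$ for $i<j$. So an admissible tree computes $t^*$.

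Let $e$ be the sum of the errors of the gate arguments. Their subformulas are disjoint, so $e\le8a(s_j-1)\le1/4$. By Lemma A.4 and (2), the penalized edge of $t^*$ is at least $\Delta(1-2e-8a)>0$. The learner therefore selects a tree $w_j$, and
$$\Delta(1-2e_j+7a)\ge\mathrm{edge}_{S^+}(w_j)\ge\Delta(1-2e-8a).$$
Thus $e_j\le e+8a$, which proves (7). By overlap,
$$\mathbb P[\hat g_s\ne f\mid G]\le8\Lambda as=\varepsilon/4. \tag{8}$$

Now consider the final history, with score $F$. Every admissible tree has edge at most $2^K\lambda$. Let $\tilde f$ equal $\hat g_s$ on $G$ and $h$ elsewhere. Both $\tilde f$ and $-h$ are computed by admissible trees. Since $h=\operatorname{sign}F$, we have $(\tilde f-h)\tanh F\le0$ pointwise, and so
$$\frac1n\sum_iY_i'\,(\tilde f-h)(X_i,Z_i)\le\mathrm{edge}(\tilde f)+\mathrm{edge}(-h)\le2^{K+1}\lambda.$$

The left side is twice the empirical frequency of $G\cap\{h\ne Y'\}$ minus twice that of $G\cap\{\hat g_s\ne Y'\}$. Also $2^K\lambda\le\varepsilon\,\mathbb P[G]/4$ by (1). Lemma A.2(c) and (8) now give
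$$\mathbb P[h\ne Y'\mid G]\le\mathbb P[f\ne Y'\mid G]+3\varepsilon/4.$$
Since $\mathbb P[Y'\ne Y\mid G]\le\alpha$, the theorem follows. ∎

### A.2 Proof of Corollary 4.2

In both parts, $G$ is determined by $X$. With $\mu(x)=f(x)\,\mathbb E[Y\mid X=x]$, the conclusion of the theorem says that
$$\mathbb E\big[\mu(X)\mathbf 1\{h\ne f\}\mid G\big]\le\varepsilon+2\alpha.$$

In Part 1, $\mu\ge\gamma$, which gives the first bound. The four conditional rates that define EqOd change by at most $\mathbb P[h\ne f]/\pi$ in total, which gives the second.

In Part 2, write $\eta(x)$ for the mean true label and $\tau(x)=\frac12|\eta(x)-\eta(x_{A\leftarrow0})|$. Since $f(x)\eta(x_{A\leftarrow0})\ge0$,
$$\mu(x)=\alpha_0+(1-\alpha_0)f(x)\eta(x)\ge\alpha_0-2(1-\alpha_0)\tau(x).$$
Hence $\alpha_0\,\mathbb P[h\ne f\mid A=1]\le2(1-\alpha_0)\tau+\varepsilon+2\alpha$. ∎

### A.3 Separation and critical mass

We assume a family $f_\sigma:\{\pm1\}^k\to\{\pm1\}$ of formulas of size $s=\mathrm{poly}(k)$, indexed by a random seed $\sigma$, that is *unpredictable* in the following sense. Give any polynomial-time algorithm polynomially many uniform labeled examples and a fresh uniform input $U$. Then its $\pm1$ output has expected correlation $o(1)$ with $f_\sigma(U)$.

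Naor and Reingold [15] construct pseudorandom functions computed by constant-depth, polynomial-size threshold circuits under the decisional Diffie–Hellman assumption. Such circuits have polynomial-size formulas, so they supply this family.

**Data model.** Fix $\beta,\rho\in(0,\frac12)$. Draw $U$ uniformly and, independently, $A\sim\mathrm{Bernoulli}(\beta)$. Let $Y$ be $f_\sigma(U)$, flipped independently with probability $\rho$. The shortcut feature $D$ equals $f_\sigma(U)$ for the majority and is an independent fair coin for the minority. Set $X=(U,D)$, and let $Z$ contain $6s+1$ irrelevant bits.

The Bayes classifier is $f_\sigma(U)$. It has error $\rho$ and margin $1-2\rho$. Its EqOd is zero, because $(U,Y)$ is independent of $A$. Overlap holds for the whole population with $\Lambda=2$.

**Theorem A.5 (Formal version of Theorem 4.3).** *Let $k\to\infty$ with $n$ polynomial in $k$. Each statement holds with probability $1-o(1)$ over the seed and the training.*

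1. *Suppose a polynomial-time algorithm receives $n$ samples, including group labels, and outputs a circuit $h(x,z,A)$. If the labels are honest, or a random fraction of the minority plays the erasure strategy, then $\mathrm{Error}(h)+\mathrm{EqOd}(h)\ge\frac12-o(1)$.*
2. *The same bound holds under any decentralized relabeling strategy with $\alpha=o(n^{-1/2})$.*
3. *For every $\xi\in(0,\frac12)$ and every sufficiently large constant $c$, take $n=k^c$, $K=6$, $\nu=\lambda=n^{-1/2+\xi/2}$ and $\alpha=n^{-1/2+\xi}$. Under the teaching strategy for $f_\sigma$, stacked boosting has $\mathrm{Error}(h)=\rho+o(1)$ and $\mathrm{EqOd}(h)=o(1)$.*

*Proof.* (1) The counterfactual of $(U,D)$ is $(U,f_\sigma(U))$, so erasure reports $f_\sigma(U)$. With or without erasure, the training data can therefore be simulated from labeled examples of $f_\sigma$.

Let $R=\mathbb E[h\,f_\sigma(U)\mid A=1]$, with $h$ and $\sigma$ held fixed. Take one more labeled example $U'$ and independent uniform $D,D',Z,Z'$. The predictor
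$$h(U,D,Z,1)\;h(U',D',Z',1)\;f_\sigma(U')$$
has expected correlation $\mathbb E[R^2]$ with $f_\sigma(U)$. Unpredictability gives $R\to0$ in probability. Taking $h\equiv1$ shows likewise that $\mathbb P[Y=1]\to\frac12$.

Let $J_b$ be the true positive rate minus the false positive rate in group $b$. Then $\mathbb E[hY\mid A=b]=J_b+o(1)$, so $J_1=(1-2\rho)R+o(1)=o(1)$. Consequently,
$$\mathrm{Error}(h)=\tfrac12-\tfrac{1-\beta}2J_0+o(1),\qquad \mathrm{EqOd}(h)\ge\tfrac12|J_0-J_1|\ge\tfrac12|J_0|-o(1).$$
Adding these proves the claim.

(2) Condition on the seed and the shared randomness. Records are then independent. Given $(X,Z,A)$, the strategy changes the probability of a positive label by at most $\alpha$ in the minority, and not at all in the majority. The $\chi^2$-divergence of one modified record from an honest one is therefore at most $\beta\alpha^2/(\rho(1-\rho))$. The KL divergence between the two training sets is at most $n$ times this, which is $o(1)$. By Pinsker's inequality, their total variation distance vanishes, and Part 1 applies.

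(3) Take $\varepsilon=\delta=1/k$. We have $n\nu\lambda=n^\xi$ and $\alpha/\lambda=n^{\xi/2}$. For large $c$, these exceed the fixed polynomials in $k$ required by Theorem A.1. That theorem and Corollary 4.2(1), with $\gamma=1-2\rho$ and $\pi\ge\beta\rho$, give the result. ∎

### A.4 Greedy boosting without feature reuse

Here the features are $U\in\{\pm1\}^k$ and $W\in\{\pm1\}^d$, with $W$ independent of $(U,A,Y)$. Assume that $\mathbb P[U=u,A=1]\ge\pi>0$ and $f(u)\,\mathbb E[Y\mid U=u]\ge\gamma>0$ for every $u$.

The firm runs least-squares boosting from $F_0=0$ with rate $\nu\in(0,1)$. Each tree is grown from the top. A node is split on the raw coordinate that most reduces the mean squared residual over the training set, provided the reduction exceeds $\lambda^2$. Each leaf predicts its mean residual.

The collective draws shared values $\phi(u)$ independently and uniformly from $[-1,1]$. Minority users join independently with probability $\alpha$, and each member reports a label with mean $\phi(U)$.

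**Proposition A.6 (Formal version of Proposition 5.1).** *There are $c_1$ and $T_0$, depending only on $k,\pi,\gamma,\nu,\delta$, with the following property. If $\lambda\ge c_1\sqrt{\log(2d)/n}$ and $c_1\lambda\le\alpha\le\gamma/4$, then with probability at least $1-\delta$, $\operatorname{sign}F_m=f$ for all $m\ge T_0$.*

*Proof.* Choose $T_0$ with $(1-\nu)^{T_0}\sqrt{2/\pi}<\gamma/4$. Implicit constants below depend only on the listed parameters.

*Relevant splits.* Split a subcube of $\{\pm1\}^k$ along a free coordinate. The difference between the means of $Y'$ on the two halves is affine in $\phi(u)$, with slope at least $\alpha\pi$ in absolute value, for any $u$ in the subcube. There are at most $k3^k$ such splits. Except with probability $\delta/3$, all the differences have magnitude at least $c_2\alpha$, where $c_2=\delta\pi/(3k3^k)$.

Except with further probability $\delta/3$, every cell $\{U=u\}$ contains at least $\pi n/2$ samples, and all empirical subcube means are accurate to $O(n^{-1/2})$. For large $c_1$, the empirical differences then have magnitude at least $c_2\alpha/2$. Since $f(u)\,\mathbb E[Y'\mid U=u]\ge\gamma-2\alpha$, the empirical cell means $\hat p$ also satisfy $f\hat p\ge\gamma/4$.

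*Irrelevant splits.* Splitting a subcube on $W_j$ reduces the loss by $\langle r,v\rangle^2/n$. Here $r$ is the residual vector, and $v$ is the column $W_j$ on that subcube, centered and scaled to unit norm. Condition on all $(U_i,Y_i')$ and on the sizes of the two sides. The split is then uniformly random. For any fixed vector $b$ with entries in $[-1,1]$, Hoeffding's inequality for sampling without replacement [18], applied to the smaller side, gives $\mathbb P[|\langle b,v\rangle|>x]\le2e^{-x^2/4}$.

Apply this to the label vector and the $2^k$ cell indicators, for all subcubes and all $j$. By linearity, except with probability $\delta/3$, every such split reduces the loss by $O(\log(2d)/n)\le\lambda^2$. This holds simultaneously for all scores $F(U)$ with $|F|\le1+\sqrt{2/\pi}$.

*The boosting path.* The training loss never increases. While $F_m$ depends only on $U$, its empirical $L^2$ distance to $\hat p$ is therefore nonincreasing and at most $1$. This gives $|F_m|\le1+\sqrt{2/\pi}$. By induction, $W$ is never used.

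Suppose $m<T_0$ and $F_m=(1-(1-\nu)^m)\hat p$, as holds for $m=0$. Every split on a free coordinate of $U$ then gains at least $\frac\pi4\big((1-\nu)^{T_0}c_2\alpha/2\big)^2$, which exceeds $\lambda^2$ for large $c_1$. The next tree isolates all cells, so the formula for $F_m$ persists up to $m=T_0$. From then on, the empirical distance to $\hat p$ is at most $(1-\nu)^{T_0}$. Hence $|F_m-\hat p|<\gamma/4$ on every cell, and $\operatorname{sign}F_m=f$. ∎
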